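# Learning Sheaf Transports by Alignment Runs the Yang–Mills Heat Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for sheaf neural networks on sampled manifolds take parallel transport as given, whereas in practice the transports are learned. Tandon et al. propose to learn the transports of a HilbNet by aligning the signals at the two ends of each edge. We ask which connection the resulting sheaf discretizes, in particular when the aligned signals come from the network's own filter. First, we show that one alignment of filtered white noise returns the generating connection minus $t/6$ times its Yang–Mills current, where $t$ is the bandwidth. Second, we prove that alternating filtering and alignment on a random sample, for order $1/t$ rounds, converges to the Yang–Mills heat flow. Mixing in data adds a fidelity term to the flow. The convergence is quantitative, is uniform over edges, includes the curvature, and holds as long as the flow stays regular. No constant depends on the fiber dimension, which may be infinite. Alignment therefore acts as an implicit Yang–Mills regularizer, and it preserves the true connection exactly when that connection solves the Yang–Mills equation.

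## 1 Introduction

Convolutional architectures for bundle-valued signals compare neighboring fibers through parallel transport. Tandon et al. [1] develop this idea for Hilbert bundles. Sampling the base manifold produces a cellular sheaf, and they prove that its Laplacian converges to the connection Laplacian. Their theorem uses the transports of a known connection. When the connection is unknown, they propose an alignment rule [1, Appendix D]: each edge receives the orthogonal map that best matches the signals at its endpoints. The rule can be applied once, or used as a regularizer during training.

Filters turn transports into signals, and the rule turns signals into transports. This raises a question that the theory for a fixed connection does not address. *Which connection does a sheaf discretize after its transports have been repeatedly aligned to its own filtered signals?* We answer it for the one-hop averaging filter.

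**Related Works.** Convergence of graph Laplacians is proved in [2], and for a given connection in [1, 3, 4]. The closest earlier result on recovering a connection from signals is due to Nicolaescu and Savale [6]. A Gaussian random section determines a connection [5]. They show that for spectrally filtered white noise on a finite-rank bundle, this connection tends to the original one as the filter scale shrinks. Their result concerns a single step, without sampling. The Yang–Mills current also appears in classical heat kernel expansions [7], and our Theorem 1 is a sampled analogue of that fact.

On a fixed graph, restriction maps are evolved or learned in [8, 9, 10]. The holonomy of learned maps is measured in [11], and discrete Yang–Mills energies are studied in [12].

The iteration below resembles APE smearing in lattice gauge theory [13], which has been matched to the Wilson flow perturbatively and numerically [14]. For stout smearing, the correspondence observed in [15] is derived in [16] on a fixed lattice as the smearing parameter vanishes. Our iteration has no such parameter, and its graph is random and changes with the scale. It is also a gauge-theoretic analogue of the scheme of Merriman, Bence and Osher [17], whose large-data limit is mean curvature flow [18]. We know of no earlier continuum limit for the dynamics of learned transports.

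**Contribution.**

- **C1.** We identify the leading bias of the alignment rule (Theorem 1).
- **C2.** We prove that repeated alignment converges to the Yang–Mills heat flow, with dimension-free bounds (Theorem 2). The difficulty is stability in a supremum norm over order $1/t$ nonlinear steps, because gauge perturbations do not decay. We combine the link decomposition of Garland [19] with a discrete version of the DeTurck gauge [20, §6.3].
- **C3.** We deduce convergence of the learned architectures, and characterize the connections that the procedure preserves (Corollaries 1 and 2).

## 2 Preliminaries

**Hilbert Bundles.** Let $\mathcal M$ be a closed connected Riemannian manifold of dimension $m\ge2$. Let $\mathcal H$ be a real separable Hilbert space, of finite or infinite dimension. For a bounded operator $b$, write $|b|$ for its operator norm and $b^-=(b-b^*)/2$.

We work on $\mathcal M\times\mathcal H$. A connection is $\mathrm d+A$, where $A$ is a 1-form with values in bounded skew-adjoint operators. This loses no generality. For any bundle $\mathcal E$, the bundle $\mathcal E\otimes\ell^2$ has a smooth orthogonal trivialization [21, 22], and our constructions commute with tensoring by the identity. We write $P^A_{xy}$ for transport from $y$ to $x$ along a chosen minimizing geodesic.

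**Yang–Mills Flow.** The curvature and the Yang–Mills current are
$$F_A=\mathrm dA+A\wedge A,\qquad J(A)=\mathrm d_A^*F_A=-\sum_i(\nabla_{e_i}F_A)(e_i,\cdot).$$
A connection is *Yang–Mills* if $J(A)=0$. Fix a smooth true connection $A^\star$ and $\mu\ge0$, and consider
$$\partial_sA_s=-J(A_s)-\mu(A_s-A^\star).\tag{1}$$
In finite rank, this is the gradient flow of $\frac12\|F_A\|_{L^2}^2+\frac\mu2\|A-A^\star\|_{L^2}^2$. For $\mu=0$ it is the Yang–Mills heat flow. We call a solution on $[0,s_*]$ *regular* if
$$\Lambda:=\|A^\star\|_{C^3}+\sup_s\big(\|A_s\|_{C^3}+\|\partial_s^2A_s\|_{C^0}\big)<\infty .$$
Smooth initial data give a regular solution for a short time (Lemma 1). In finite rank with $\mu=0$ and $m\le4$, the solution exists for all time [23, 24].

**Sampled Sheaves.** Let $\mathcal X_n$ consist of $n\ge3$ independent uniform points of $\mathcal M$. For a bandwidth $t\le e^{-2}$, put
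$$k_{xy}=e^{-d_{\mathcal M}(x,y)^2/4t},\qquad h=\sqrt t,\qquad \tau=t/6,\qquad L=\log(1/h).$$
A *transport system* is a family of orthogonal operators $P_{xy}$, indexed by $x,y\in\mathcal X_n$, with $P_{yx}=P_{xy}^*$ and $P_{xx}=1$. Let $K_P$ be the block operator $(k_{xy}P_{xy})$, and let $D$ be diagonal with entries $\sum_zk_{xz}$. The Hilbert sheaf Laplacian of [1] is $\Delta_P=D-K_P$.

We compare transport systems through their restriction maps $\sqrt{k_{xy}}P_{xy}$, using the norm
$$\|a\|=\max_{x,y}\sqrt{k_{xy}}\,|a_{xy}|.$$
Two distinct connections give systems at distance of order $h$. Identifying a connection therefore requires accuracy $o(h)$.

## 3 Learning Transports by Alignment

Suppose first that $\mathcal H=\mathbb R^d$, and write $P^\star=P^{A^\star}$. Apply the one-hop filter $1-D^{-1}\Delta_P=D^{-1}K_P$ to independent standard Gaussian inputs. This gives model signals $S_i=D^{-1}K_P\xi_i$ and data signals $S_i^\star=D^{-1}K_{P^\star}\xi_i^\star$, for $i\le Q$. With the linear kernel, and weight $\theta\in[0,1]$ on the data, the rule of [1] is
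$$P'_{xy}\in\operatorname*{argmax}_{V\in O(d)}\ \sum_{i\le Q}\Big[(1-\theta)\langle VS_i(y),S_i(x)\rangle+\theta\langle VS_i^\star(y),S_i^\star(x)\rangle\Big].\tag{2}$$
This Procrustes problem is solved by the polar factor of the empirical cross-covariance. The scalars in $D$ do not affect that factor. The following definition therefore allows for estimation error, and it makes sense in infinite dimensions.

**Definition 1 (Alignment).** A transport system $P'$ is a *$(\theta,\kappa)$-alignment* of $P$ if, for all $x\ne y$, there is an operator $Y_{xy}$ with
$$\big|Y_{xy}-\big((1-\theta)K_P^2+\theta K_{P^\star}^2\big)_{xy}\big|\le\kappa nh^m,$$
such that $P'_{xy}=Y_{xy}(Y_{xy}^*Y_{xy})^{-1/2}$ whenever $Y_{xy}$ is invertible.

## 4 Theoretical Convergence Guarantees

The three sources of error are collected in
$$\varepsilon=h+\sqrt{\frac{\log n}{nh^{m+2}}}+\frac{\kappa}{h^3}.$$
The constants $c,C>0$ below depend only on $\mathcal M,\Lambda,\mu,s_*$. We assume throughout that $\varepsilon L\le c$. Both theorems hold on a single event of probability at least $1-Cn^{-2}$, determined by the sample alone. Proofs are in Appendix B.

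**Theorem 1 (Bias of One Alignment).** *Let $P'$ be a $(1,\kappa)$-alignment, so that only data are used. Then*
$$\big\|P'-P^{A^\star-\tau J(A^\star)}\big\|\le C\varepsilon h^3 .$$

The term $\tau J(A^\star)$ moves the transports by order $h^3$, so it is the leading bias as $\varepsilon\to0$. Our main result describes how this bias accumulates.

**Theorem 2 (Convergence to the Yang–Mills Flow).** *Let $A_s$ be a regular solution of (1) on $[0,s_*]$. Let $P^0=P^{A_0}$, and let each $P^{j+1}$ be a $(\mu\tau,\kappa)$-alignment of $P^j$. Whenever $s=j\tau\le s_*$,*
$$\|P^j-P^{A_s}\|\le C\varepsilon L\,h.\tag{A}$$
*Moreover, for all sample points $x,y,z$ at mutual distances at most $h$,*
$$\big|P^j_{xz}P^j_{zy}P^j_{yx}-P^{A_s}_{xz}P^{A_s}_{zy}P^{A_s}_{yx}\big|\le C\varepsilon h^2.\tag{B}$$

Curvature contributes order $h^2$ to these holonomies, so (B) expresses convergence of the curvature. Both theorems apply to the implementable rule (2).

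**Proposition 1 (Finitely Many Signals).** *Let $\mathcal H=\mathbb R^d$ and $Q\ge d+\log n$, and use fresh inputs in each round. With probability at least $1-Cn^{-2}$, each of the first $s_*/\tau$ rounds of (2) is a $(\theta,\kappa)$-alignment with $\kappa=C\sqrt{(d+\log n)/Q}$.*

Thus $\varepsilon L\to0$ provided $h\to0$, $nh^{m+2}\gg\log^3n$ and $Qh^6\gg(d+\log n)\log^2n$. The bandwidths $t=n^{-1/(m+2+\alpha)}$ of [1] satisfy the first two conditions.

**Corollary 1 (Convergence in Architecture).** *Let $\tilde\Delta_P=\frac{\operatorname{vol}(\mathcal M)}{nt(4\pi t)^{m/2}}\Delta_P$. In the setting of Theorem 2,*
$$\big\|(1+\tilde\Delta_{P^j})^{-1}-(1+\tilde\Delta_{P^{A_s}})^{-1}\big\|_{\rm op}\le C\varepsilon L^{1+m/2}.$$
*Suppose the right side tends to zero. Fix a HilbNet with filters in $C_0([0,\infty))$ and a Lipschitz activation vanishing at zero. Its outputs on these two sheaves then differ by $o(1)$, uniformly over inputs of unit norm.*

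**Corollary 2 (Consistency).** *Start from the truth, $P^0=P^\star$, and let $n\to\infty$ with $\mu$ fixed and $\varepsilon L\to0$. If $A^\star$ is Yang–Mills, then for every $s_*>0$, almost surely,*
$$h^{-1}\max_{j\tau\le s_*}\|P^j-P^\star\|\to0 .$$
*Otherwise, for every $s_*>0$, this quantity almost surely has a positive lower limit.*

**Example 1 (Tangent Bundles).** By the contracted Bianchi identity, the Levi-Civita connection is Yang–Mills exactly when the Ricci tensor is a Codazzi tensor. Alignment therefore preserves it on Einstein manifolds. On a surface, alignment preserves it if and only if the Gauss curvature is constant.

**Example 2 (Circulant Transports).** Suppose $A_0$ and $A^\star$ are circulant, and restrict (2) to orthogonal circulant matrices. This averages $Y_{xy}$ over conjugation by cyclic shifts, which does not increase $\kappa$. The flow is linear, with $J(A)=\mathrm d^*\mathrm dA$. For $\mu>0$,
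$$A_s\longrightarrow\mu(\mu+\mathrm d^*\mathrm d)^{-1}A^\star\qquad(s\to\infty).$$
The closed part of the true phase lags is recovered, while a coexact eigenmode with eigenvalue $\lambda$ is shrunk by the factor $\mu/(\mu+\lambda)$. For $\mu=0$, the limit is the closed part of $A_0$, which is flat.

## 5 Conclusions

Learned transports have a continuum limit of their own. Although rule (2) treats each edge separately and contains no curvature penalty, its iteration follows the gradient flow of the Yang–Mills energy with a fidelity term. The sheaf obtained after $j$ rounds discretizes the connection at flow time $jt/6$.

**Limitations.** We treat exact maximization of the alignment objective, with white inputs and the one-hop linear filter. We do not analyze gradient training with a task loss, or activations inside the alignment loop. The data weight in Theorem 2 is of order $t$, the scale at which it competes with the bias. The theorem stops at the first singularity of the flow, and we do not claim that its sampling conditions are optimal.

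## References

1. K. Tandon, J. Gould, T. Bhatia, F. Dominici, A. Ribeiro, C. Battiloro. Consistent geometric deep learning via Hilbert bundles and cellular sheaves. arXiv:2605.06395.
2. M. Belkin, P. Niyogi. Towards a theoretical foundation for Laplacian-based manifold methods. *J. Comput. System Sci.* 74 (2008).
3. A. Singer, H.-T. Wu. Vector diffusion maps and the connection Laplacian. arXiv:1102.0075.
4. D. Burago, S. Ivanov, Y. Kurylev, J. Lu. Approximations of the connection Laplacian spectra. arXiv:2012.09997.
5. K. D. Elworthy, Y. Le Jan, X.-M. Li. *On the Geometry of Diffusion Operators and Stochastic Flows.* Springer, 1999.
6. L. Nicolaescu, N. Savale. The Gauss–Bonnet–Chern theorem: a probabilistic perspective. arXiv:1404.5206.
7. B. DeWitt. *Dynamical Theory of Groups and Fields.* Gordon and Breach, 1965.
8. J. Hansen, R. Ghrist. Opinion dynamics on discourse sheaves. *SIAM J. Appl. Math.* 81 (2021).
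9. C. Bodnar et al. Neural sheaf diffusion. *NeurIPS* (2022).
10. L. Di Nino, G. D'Acunto, S. Barbarossa, P. Di Lorenzo. Structured sheaf learning of consistent connection graphs. arXiv:2608.08710.
11. A. Grover, R. Bourgerie. Do sheaf neural networks use holonomy? arXiv:2607.19514.
12. J. Cassel, F. Schlindwein, P. Albers, C. Schnörr. Yang–Mills meets data. arXiv:2510.19431.
13. M. Albanese et al. Glueball masses and string tension in lattice QCD. *Phys. Lett. B* 192 (1987).
14. C. Alexandrou et al. Comparison of topological charge definitions in lattice QCD. arXiv:1708.00696.
15. M. Lüscher. Properties and uses of the Wilson flow in lattice QCD. *JHEP* 08 (2010) 071.
16. M. Nagatsuka, K. Sakai, S. Sasaki. On the equivalence between the Wilson flow and stout-link smearing. arXiv:2303.09938.
17. B. Merriman, J. Bence, S. Osher. Diffusion generated motion by mean curvature. UCLA CAM report, 1992.
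18. T. Laux, J. Lelmi. Large data limit of the MBO scheme for data clustering: convergence of the dynamics. arXiv:2209.05837.
19. H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. of Math.* 97 (1973).
20. S. Donaldson, P. Kronheimer. *The Geometry of Four-Manifolds.* Oxford, 1990.
21. N. Kuiper. The homotopy type of the unitary group of Hilbert space. *Topology* 3 (1965).
22. C. Müller, C. Wockel. Equivalences of smooth and continuous principal bundles with infinite-dimensional structure group. *Adv. Geom.* 9 (2009).
23. J. Råde. On the Yang–Mills heat equation in two and three dimensions. *J. Reine Angew. Math.* 431 (1992).
24. A. Waldron. Long-time existence for Yang–Mills flow. *Invent. Math.* 217 (2019).
25. N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20 (2020).
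26. R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

## A Mathematical Background

Let $\square=\mathrm d^*\mathrm d+\mathrm d\mathrm d^*$ on 1-forms. We use the standard heat estimates, for $0<s\le s_*$ and $0\le l\le k\le3$:
$$\|e^{-s\square}\beta\|_{C^k}\le Cs^{-(k-l)/2}\|\beta\|_{C^l},\qquad \|(e^{-s\square}-1+s\square)\beta\|_{C^0}\le Cs^{3/2}\|\beta\|_{C^3}.\tag{3}$$
The second follows by applying the first, with $(l,k)=(1,2)$, to $\square\beta$ and integrating twice. These estimates and the Schauder estimates extend to Banach-valued forms by composing with linear functionals.

**Lemma 1 (Short-Time Existence).** *For smooth $A_0$ and $A^\star$, equation (1) has a regular solution on some interval $[0,s_*]$.*

*Proof.* We use the DeTurck trick. Given $B\in L^\infty([0,s_*];C^{6,1/2})$, solve $\partial_sg=(\mathrm d^*B)g$ with $g_0=1$. On bounded sets, $B\mapsto g$ is Lipschitz into $L^\infty C^{5,1/2}$, with constant $O(s_*)$. The equation
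$$\partial_sB=-J(B)-\mathrm d_B\mathrm d^*B-\mu\big(B-gA^\star g^{-1}+(\mathrm dg)g^{-1}\big),\qquad B_0=A_0,$$
expresses $(\partial_s+\square)B$ as a polynomial in $B,\nabla B$ plus a polynomial in $g,g^*,\mathrm dg$.

The Duhamel operator into $L^\infty C^{6,1/2}$ is bounded on $L^\infty C^{4,1/2}$, and has norm $O(\sqrt{s_*})$ on $L^\infty C^{5,1/2}$. For small $s_*$, the contraction principle therefore gives a solution. Then $A=g^{-1}Bg+g^{-1}\mathrm dg$ solves (1) and is bounded in $C^4$. Differentiating (1) bounds $\partial_s^2A$. ∎

## B Proofs of Results

Call $(x,y)$ *near* if $r:=d_{\mathcal M}(x,y)/h\le L$, and put $\omega_{xy}=k_{xy}^{-1/2}=e^{r^2/8}$. Other pairs contribute at most $2e^{-L^2/8}\le h^4$ to the distance between two transport systems. From now on, functions of pairs and the norm $\|\cdot\|$ are restricted to near pairs.

We write $\mathcal O(b)$ for a function of norm at most $Cb$, and $O(b)$ for an ordinary pointwise bound. Powers of $1+r$ are bounded by $C\omega^{1/2}$. For a 1-form $\beta$ and a function $\phi$, set
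$$(\mathcal R\beta)_{xy}=\int_x^y\beta,\qquad(\delta\phi)_{xy}=\phi(y)-\phi(x),$$
where the integral is along the geodesic.

A near pair has a midpoint $p$, with $x=\exp_p(-v/2)$ and $y=\exp_p(v/2)$. Let $\mathbb E_z$ denote the average over sample points $z=\exp_pw$ with $|w|\le Lh/2$, weighted by $k_{xz}k_{zy}$. Let $Z_{xy}$ be the sum of these weights. For such $z$, both $(x,z)$ and $(z,y)$ are near. Define
$$\Sigma(P)_{xy}=\mathbb E_z[P_{xz}P_{zy}],\qquad (T_na)_{xy}=\mathbb E_z[a_{xz}+a_{zy}].$$
The operator $T_n$ preserves antisymmetry, meaning $a_{yx}=-a_{xy}$. Throughout, $G$ is a standard Gaussian vector in $\mathbb R^m$.

### B.1 Auxiliary Lemmas for Theorem 1

**Lemma 2 (Sample Estimates).** *With probability at least $1-Cn^{-2}$, the following hold.*

1. *There is a Borel map $\Theta:\mathcal M\to\mathcal X_n$ that fixes $\mathcal X_n$, pushes normalized volume to the empirical measure, and moves points by at most $Ch^{1+1/(m+1)}$.*
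2. *Each $x$ satisfies $\sum_zk_{xz}\le Cnh^m$ and has at most $Cn(Lh)^m$ near neighbors.*
3. *For all near pairs, $Z_{xy}\asymp nh^m/\omega_{xy}$. For monomials $f$ of degree at most four,*
$$\mathbb E_zf(w/h)=\mathbb Ef(G)+O(\varepsilon h(1+r)^4).$$
4. *We have $\mathbb E_z\omega_{xz}^2\le C\omega_{xy}$. Consequently, $|T_na|\le C\omega^{1/2}\|a\|$.*

*Proof.* By [25, Theorem 2], with the stated probability some map pushes normalized volume to the empirical measure with displacement at most $C(\log n)^{3/4}n^{-1/m}$. This is at most $Cn^{-1/(m+1)}$, and $nh^{m+2}\ge1$. Modifying the map on the null set $\mathcal X_n$ gives part 1. Part 2 follows by comparing sums with integrals through $\Theta$.

For part 3, condition on $x,y$. In normal coordinates at $p$,
$$\omega_{xy}k_{xz}k_{zy}=e^{-|w|^2/2t}\big(1+O((|v|+|w|)^4/t)\big),$$
and the volume density is $1+O(|w|^2)$. The variables $\omega_{xy}k_{xz}k_{zy}f(w/h)1_{|w|\le Lh/2}$ are therefore bounded by $C$, have variance at most $Ch^m$, and have mean
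$$\frac{(2\pi t)^{m/2}}{\operatorname{vol}(\mathcal M)}\big(\mathbb Ef(G)+O(h^2(1+r)^4)\big).$$
By Bernstein's inequality and a union bound over pairs, their sums deviate from the mean by at most $C\sqrt{nh^m\log n}\le C\varepsilon h\cdot nh^m$. The two terms $z=x,y$ contribute $O(1)$. Dividing by the sum for $f=1$ proves part 3.

Finally, $\mathbb E_z\omega_{xz}^2\le Z_{xy}^{-1}\sum_zk_{zy}\le C\omega_{xy}$. Jensen's inequality gives the bound on $T_n$. ∎

We work on this event from now on.

**Lemma 3 (Transport Expansions).** *Let $\|B\|_{C^2}\le\Lambda+1$. Then $|P^B_{xy}-1|\le Chr$, and for skew-adjoint $\beta$ with $\|\beta\|_{C^0}\le C$,*
$$P^{B+\beta}=P^B+\mathcal R\beta+\mathcal O(h^2\|\beta\|_{C^0}).\tag{4}$$
*With $\ell=|v|+|w|$ and $F=F_B$ evaluated at $p$,*
$$P^B_{xz}P^B_{zy}=P^B_{xp}\Big[1+\tfrac12F(w,v)+\tfrac16(\nabla_wF)(w,v)\Big]P^B_{py}+O\big(\ell^4(1+\|B\|_{C^3})\big).\tag{5}$$

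*Proof.* The first two assertions follow from Duhamel's formula for the transport equation.

For (5), use normal coordinates and the radial gauge at $p$. The connection form in this gauge is $B'_u=\int_0^1F'_{su}(su,\cdot)\,ds$, where $F'$ is its curvature. Taylor expansion along radial geodesics gives
$$B'_u=\tfrac12F(u,\cdot)+\tfrac13(\nabla_uF)(u,\cdot)+O\big(|u|^3(1+\|B\|_{C^3})\big).$$
Since $|B'|\le C\ell$, the product of transports in this gauge is $1+\int_x^zB'+\int_z^yB'+O(\ell^4)$.

The geodesics differ from coordinate segments by $O(\ell^3)$ in $C^1$. We may thus integrate the polynomial part of $B'$ along segments, at a cost of $O(\ell^4)$. Its integral from $u_0$ to $u_1$ is
$$\tfrac12F(u_0,u_1)+\tfrac16(\nabla_{u_0+u_1}F)(u_0,u_1).$$
Add the values for $(-v/2,w)$ and $(w,v/2)$, and return to the original gauge. ∎

### B.2 Key Lemma for Theorem 1

**Lemma 4 (One Round).**

1. *Let $P'$ be a $(\theta,\kappa)$-alignment of $P$, and put $\bar Y_{xy}=Y_{xy}/Z_{xy}$ and $\bar Y_{xx}=1$. Then*
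$$\bar Y=(1-\theta)\Sigma(P)+\theta\Sigma(P^\star)+\mathcal O(\varepsilon h^3).$$
*Moreover, $|P'_{xy}-V|\le2|\bar Y_{xy}-V|$ for every orthogonal $V$.*
2. *Let $P=P^B+\rho$ be a transport system with $\|B\|_{C^2}\le\Lambda+1$ and $\|\rho\|\le h$. Then*
$$\Sigma(P)=P^B-\tau\mathcal RJ(B)+T_n\rho^-+\mathcal O\big(\varepsilon h^3+h^4\|B\|_{C^3}+h\|\rho\|\big).$$

*Proof.* For part 1, a point $z$ omitted from $\mathbb E_z$ is at distance at least $Lh/4$ from $x$ or from $y$. The omitted weights thus total at most $ne^{-L^2/64}\le nh^{m+4}$. The expansion follows from Lemma 2(3).

If $\eta=|\bar Y_{xy}-V|<1$, then $\bar Y_{xy}$ is invertible, and its modulus has spectrum in $[1-\eta,1+\eta]$. Its polar factor is therefore within $\eta$ of it. If $\eta\ge1$, the inequality holds for any orthogonal $P'_{xy}$.

For part 2, average (5) using Lemma 2(3). Up to the stated error, the bracket becomes
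$$1+\tfrac t6\sum_i(\nabla_{e_i}F)(e_i,v)=1-\tau J(B)_p(v).$$
Removing the transports around the last term, and replacing $J(B)_p(v)$ by $\mathcal RJ(B)$, costs $\mathcal O(h^4(1+\|B\|_{C^3}))$. This proves the case $\rho=0$.

In general, orthogonality gives $|\rho+\rho^*|\le2|P^B-1||\rho|+|\rho|^2\le Ch\|\rho\|\omega^2$. Hence
$$\big|P_{xz}P_{zy}-P^B_{xz}P^B_{zy}-\rho^-_{xz}-\rho^-_{zy}\big|\le Ch\|\rho\|(\omega_{xz}^2+\omega_{zy}^2).$$
Apply Lemma 2(4). ∎

### B.3 Proof of Theorem 1

Lemma 4 with $\theta=1$, $B=A^\star$ and $\rho=0$, followed by (4), gives $\bar Y=P^{A^\star-\tau J(A^\star)}+\mathcal O(\varepsilon h^3)$. The leading term is orthogonal, so the inequality in Lemma 4(1) finishes the proof. ∎

### B.4 Key Lemmas for Theorem 2

Each round creates a small but rough error. We show that $N$ further rounds turn it into a smooth 1-form, a gauge term, and a remainder smaller by a factor $N^{-1/2}$. We begin in flat space, with $h=1$.

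**Lemma 5 (Flat Relaxation).** *For $x,y\in\mathbb R^m$, write $p=(x+y)/2$ and $v=y-x$. Define*
$$Ta(x,y)=\mathbb E[a(x,p+G)+a(p+G,y)],\qquad\|a\|=\sup e^{-|v|^2/8}|a(x,y)|.$$
*Let $a$ be antisymmetric and Borel, with values in a separable Banach space, and let $\|a\|\le1$. For each $N\ge1$,*
$$T^Na=\beta(p)\cdot v+\delta\phi+e,$$
*where $|\nabla^k\beta|\le CN^{-k/2}$ for $0\le k\le3$, $|\phi|\le C_N$, and $\|e\|\le CN^{-1/2}$. Here $C$ depends only on $m$.*

*Proof.* The decomposition will be given by integral operators with real scalar kernels, so it suffices to treat scalar $a$. As in Lemma 2(4), we have $|Ta|\le Ce^{|v|^2/16}\|a\|$.

*Step 1: fixing the gauge.* Let $\nu=\mathcal N(0,\frac43I)$. For fixed $x$, regard $a(x,x+v)$ as an element of $L^2(\nu)$, and let $E_l$ project onto Hermite degree $l$. Averaging over the second endpoint is the Mehler operator
$$\mathsf Ma(x,x+v)=\mathbb E\,a(x,x+v/2+G)=\sum_l2^{-l}E_la .$$
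Put $\tilde T=T+\delta E_0$. For antisymmetric $a$,
$$\tilde Ta(x,y)=(\mathsf M-E_0)a(x,y)-(\mathsf M-E_0)a(y,x).\tag{6}$$
Since $T\delta=\delta$, we have $T^Na=\tilde T^Na+\delta\phi$, where $\phi=-\sum_{j<N}E_0\tilde T^ja$ is bounded by $C_N$. It remains to decompose $a_j:=\tilde T^ja$.

*Step 2: the Fourier symbol.* On $L^2(dx\,d\nu(v))$, antisymmetrization is an orthogonal projection $\Pi$. By (6), on its range,
$$0\le\tilde T=2\Pi(\mathsf M-E_0)\Pi\le\tfrac12+\tfrac12\Pi E_1\Pi .$$
These operators commute with translations. At frequency $\xi$, the operator $\Pi E_1\Pi$ has the same norm as $E_1\Pi E_1$. The latter acts on linear functions of $v$ by the nonnegative matrix
$$\tfrac12\Big(I+\tfrac34\int vv^\top e^{i\xi\cdot v}d\nu\Big)=\tfrac12\Big(I+\big(I-\tfrac43\xi\xi^\top\big)e^{-2|\xi|^2/3}\Big).$$
The symbol of $\tilde T$ therefore satisfies
$$\|\tilde T(\xi)\|\le\tfrac34+\tfrac14e^{-2|\xi|^2/3}.\tag{7}$$

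Now use midpoint coordinates, $a[p](v)=a(p-v/2,p+v/2)$. Then $a[p]$ lies in the space $\mathcal K$ of odd functions in $L^2(\nu)$, with norm at most $C$. In these coordinates the symbol is
$$\tilde T(\xi)f(v)=2\,\mathbb E\Big[\cos\frac{\xi\cdot(G-v/2)}2\,f(v/2+G)\Big]-2\sin\frac{\xi\cdot v}2\int\sin\frac{\xi\cdot u}2\,f(u)\,d\nu(u).$$
It is even and holomorphic in $\xi$. Its Hilbert–Schmidt norm is bounded on $|\operatorname{Im}\xi|\le1$, because the squared Mehler kernel times $\nu\otimes\nu$ is a finite Gaussian measure.

Put $\langle\xi\rangle_-=\min(|\xi|,1)$. Evenness bounds the derivative at real $\xi$ by $C\langle\xi\rangle_-$. Together with (7) and Taylor's formula, this gives
$$\|\tilde T(\xi+\zeta)\|\le\exp\big(-c\langle\xi\rangle_-^2+C|\zeta|^2\big)\qquad(\zeta\in\mathbb C^m,\ |\zeta|\le\tfrac12).$$
Cauchy's estimates at radius of order $j^{-1/2}$ yield
$$\|\partial_\xi^\gamma\tilde T(\xi)^j\|\le C_\gamma j^{|\gamma|/2}e^{-cj\langle\xi\rangle_-^2}.\tag{8}$$

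*Step 3: an averaged bound.* Write $\langle u\rangle=(1+|u|^2)^{1/2}$, and set
$$\|e\|_\circ^2=\sup_x\int\langle p-x\rangle^{-2m}\|e[p]\|_{\mathcal K}^2\,dp.$$
Split $a_j=a_j^{\rm lo}+a_j^{\rm hi}$ using a smooth, even, compactly supported frequency cutoff $\chi$ equal to one near zero.

By (8), the symbol $(1-\chi)\tilde T^j$ and its first $m$ derivatives are $O(e^{-cj})$. Multiplication by it thus has norm $O(e^{-cj})$ on $H^{-m}(\mathbb R^m;\mathcal K)$. Taking Fourier transforms gives $\|a_j^{\rm hi}\|_\circ\le Ce^{-cj}$.

Suppose a smooth symbol $\sigma$ vanishes to order $k$ at zero. By (8) and integration by parts, the kernel of $\chi\sigma\tilde T^j$ is bounded by $Cj^{-(m+k)/2}\langle p/\sqrt j\rangle^{-m-1}$. Its $L^1$ norm is therefore at most $Cj^{-k/2}$. Taking $\sigma=\xi^\gamma$ and $\sigma=\tilde T(\xi)-\tilde T(0)$ gives, uniformly in $p$,
$$\|\partial_p^\gamma a_j^{\rm lo}[p]\|_{\mathcal K}\le Cj^{-|\gamma|/2},\qquad\|a^{\rm lo}_{j+1}[p]-\tilde T(0)a_j^{\rm lo}[p]\|_{\mathcal K}\le Cj^{-1/2}.$$

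The operator $\tilde T(0)$ fixes linear functions, and has norm $1/4$ on their orthogonal complement in $\mathcal K$. Let $\beta_j(p)\cdot v$ be the linear part of $a_j^{\rm lo}[p]$, and put $e_j=a_j-\beta_j(p)\cdot v$. It follows that
$$|\nabla^k\beta_j|\le Cj^{-k/2},\qquad|\beta_{j+1}-\beta_j|\le Cj^{-1/2},\qquad\|e_j\|_\circ\le Cj^{-1/2}.\tag{9}$$

*Step 4: a uniform bound.* Put $\|e\|_*=\sup_x\|e(x,x+\cdot)\|_{L^2(\nu)}\le C\|e\|$. We claim that
$$\|\tilde Te\|_*\le\tfrac12\|e\|_*+C\|e\|_\circ,\qquad\|\tilde Te\|\le C\|e\|_*.\tag{10}$$
For the first inequality, fix $x$ and estimate the terms of (6) in $L^2(\nu)$.

- The term $(\mathsf M-E_0)e(x,y)$ has norm at most $\frac12\|e\|_*$.
- By Jensen's inequality, the squared norm of $\mathsf Me(y,x)$ is at most $\mathbb E|e(y,z)|^2$, where $y-x\sim\nu$ and $z=(x+y)/2+G$. The midpoint and the difference of $(y,z)$ are independent, with laws $\mathcal N(x,I)$ and $\nu$. This expectation is thus at most $C\|e\|_\circ^2$.
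- We have $E_0e(y)=\int e[y+u/2](u)\,d\nu(u)$. At $y=p-u/2$, the density of $y$ is at most $C\langle u\rangle^{2m}\langle p-x\rangle^{-2m}$. The Minkowski and Cauchy–Schwarz inequalities in $u$ bound the norm by $C\|e\|_\circ$.

For the second inequality, the Mehler kernel at $v$ has $L^2(\nu)$ norm $Ce^{3|v|^2/40}$, and $3/40<1/8$.

Finally, $\tilde T$ fixes $b\cdot v$ for each constant $b$. Hence (9) gives $\|e_{j+1}-\tilde Te_j\|\le Cj^{-1/2}$. Since $\|e_1\|\le C$, iterating the first inequality in (10) gives $\|e_j\|_*\le Cj^{-1/2}$. The second then gives $\|e_j\|\le Cj^{-1/2}$. Take $j=N$. ∎

**Lemma 6 (Relaxation on the Sample).** *Fix $N$, and let $h$ be sufficiently small in terms of $N$. Every antisymmetric $a$ with skew-adjoint values has a decomposition*
$$T_n^Na=\mathcal R\beta+\delta\phi+a'$$
*with skew-adjoint terms. For $0\le k\le3$, and with $C$ independent of $N$,*
$$\|\beta\|_{C^k}\le Ch^{-1-k}N^{-k/2}\|a\|,\qquad|\phi|\le C_N\|a\|,\qquad\|a'\|\le CN^{-1/2}\|a\|.$$

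*Proof.* Normalize $\|a\|=1$. Below, $o(1)$ refers to $h\to0$ with $N$ fixed, and is uniform in $a$.

Choose a maximal $\varrho$-separated set $\{o_b\}\subset\mathcal M$, where $\varrho=hL^2$. The balls $B(o_b,4\varrho)$ have bounded overlap. Split $a=\sum_ba_b$ according to the Voronoi cell that contains the midpoint. If $L\ge N+1$, then for every $l\le N$ the function $T_n^la_b$ is supported on pairs in $B(o_b,2\varrho)$.

Fix $b$, and put $\iota X=\Theta(\exp_{o_b}hX)$ for $|X|\le4L^2$. Set $\iota^*f(X,Y)=f(\iota X,\iota Y)$ where this is defined, and zero elsewhere. Lemma 2(1) gives
$$d_{\mathcal M}(\iota X,\iota Y)^2/t=|X-Y|^2+o(1)\qquad(|X-Y|\le2L).\tag{11}$$
In particular, $\|\iota^*f\|\le2\|f\|$. For $f$ supported on pairs in $B(o_b,2\varrho)$, we claim that
$$\|\iota^*T_nf-T\iota^*f\|=o(1)\|f\|.\tag{12}$$
There are three cases.

- If $|X-Y|\ge L/2$, both terms are bounded by $Ce^{|X-Y|^2/16}\|f\|$, which suffices.
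- If $|X-Y|<L/2$ and $|X|>3L^2$, both terms vanish.
- Otherwise, use $\Theta$ to write $\mathbb E_z$ as an integral over $\mathbb R^m$. Its domain contains the ball of radius $L/3$ about $(X+Y)/2$, and lies in the ball of radius $L$. By (11), its density there is $1+o(1)$ times that of $(X+Y)/2+G$. The omitted Gaussian tail is negligible by Cauchy–Schwarz.

Iterate (12) $N$ times, and apply Lemma 5 to $\iota^*a_b$. At near sample pairs with scaled coordinates $X,Y$, we obtain
$$T_n^Na_b=\beta_b\big(\tfrac{X+Y}2\big)\cdot(Y-X)+\delta\phi_b+\mathcal O\big(N^{-1/2}+o(1)\big).$$
Choose $\chi_b$ equal to one on $B(o_b,2\varrho)$ and supported in $B(o_b,3\varrho)$, with $|\nabla^k\chi_b|\le C\varrho^{-k}$. Multiplying the last identity by $\chi_b(x)$ leaves its left side unchanged. On the right, the first two terms become
$$\mathcal R(\chi_b\,\beta_b\cdot \mathrm dX)+O\big(r^2(N^{-1/2}+L^{-2})\big)\qquad\text{and}\qquad\delta(\chi_b\phi_b)+O(C_NrL^{-2}).$$
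Set $\beta=\sum_b\chi_b\,\beta_b\cdot\mathrm dX$ and $\phi=\sum_b\chi_b\phi_b$. Bounded overlap and rescaling give the three estimates. ∎

### B.5 Proof of Theorem 2

We choose a constant $C_1$, then an integer $N$, and finally $c$. Constants denoted $C$ are independent of these choices. Constants denoted $C_*$ may depend on $C_1$ and $N$. For an orthogonal-valued function $u$ on $\mathcal X_n$, write $(u\cdot P)_{xy}=u(x)P_{xy}u(y)^*$.

*Step 1: the decomposition.* We construct gauges $u_j$, 1-forms $\alpha_j$ and residuals $q_j$ such that
$$u_j\cdot P^j=P^{B_j}+\rho_j,\qquad B_j=A_{j\tau}+\alpha_j,\qquad\rho_j=q_j+\sum_{l=1}^{N-1}T_n^lq_{j-l}^-.\tag{13}$$
Start with $u_0=1$, $\alpha_0=0$, and $q_i=0$ for $i\le0$. At step $j$, apply Lemma 6 to the oldest residual:
$$T_n^Nq^-_{j+1-N}=\mathcal R\beta_{j+1}+\delta\phi_{j+1}+a'_{j+1}.$$
Then set
$$\alpha_{j+1}=e^{-\tau\square}\alpha_j+\beta_{j+1},\qquad\psi_j=-\tau\mathrm d^*\alpha_j-\phi_{j+1}+\mu\tau u_j^-,\qquad u_{j+1}=e^{-\psi_j}u_j,$$
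and define $q_{j+1}$ by (13). Inductively $(q_j)_{yx}=(q_j)_{xy}^*$, so $q_j^-$ is antisymmetric, as Lemma 6 requires.

We prove by induction that
$$\|q_i\|\le h^3R_i,\qquad R_i:=C_1\varepsilon e^{Nti}.\tag{14}$$
Note that $R_i\le C_*\varepsilon$ when $i\tau\le s_*$. Assume (14) for $i\le j$.

*Step 2: consequences of the hypothesis.* Lemma 6 and (3) give, for $i\le j$ and $k=1,2,3$,
$$\|\alpha_i\|_{C^k}\le Ch^{2-k}R_i\sum_{l=N}^il^{-k/2}e^{-Ntl}.$$
Summing, we obtain
$$\|\alpha_i\|_{C^1}+h\|\alpha_i\|_{C^3}\le CN^{-1/2}R_i,\qquad\|\alpha_i\|_{C^2}\le CLR_i.\tag{15}$$
Also $\|\rho_i\|+\max|\phi_{i+1}|\le C_*h^3R_i$.

Put $U_i=\max|u_i-1|$. The exponential is 1-Lipschitz on skew-adjoint operators, so
$$U_{i+1}\le(1+\mu\tau)U_i+Ct\|\alpha_i\|_{C^1}+C_*h^3R_i,$$
$$|\delta u_{i+1}|\le(1+\mu\tau)|\delta u_i|+Cthr\|\alpha_i\|_{C^2}+C_*h^3R_i.$$
Over at most $s_*/\tau$ steps, these inequalities give
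$$U_j\le(CN^{-1/2}+C_*h)R_j,\qquad|\delta u_j|\le C_*\varepsilon Lh(1+r).\tag{16}$$
Define
$$\eta_j=\varepsilon+\|\alpha_j\|_{C^1}+h\|\alpha_j\|_{C^3}+U_j+C_*hR_j,$$
with $C_*\ge1$ large enough that $h\|\rho_j\|+h\max|\psi_j|\le Ch^3\eta_j$. For $c$ sufficiently small,
$$\eta_j\le1,\quad\|\alpha_j\|_{C^2}\le1,\quad\|\rho_j\|\le h,\quad|\psi_j|\le h,\quad|\delta u_j|\le h(1+r).$$

*Step 3: one alignment.* The identities
$$u(x)u(y)^*-1=-(\delta u)_{xy}\,u(y)^*=u(x)(\delta u)_{xy}^*$$
give $u_j\cdot P^\star=P^\star-\delta u_j^-+\mathcal O(hU_j)$. Lemma 4(2) gives $\Sigma(P^\star)=P^\star+\mathcal O(h^3)$. Both $\Sigma$ and polar decomposition commute with gauge transformations. Lemma 4 and (4) therefore yield
$$u_j\cdot\bar Y=P^{B_j}+W+\mathcal O(h^3\eta_j),$$
where
$$W=-\tau\mathcal R\big(J(B_j)+\mu(B_j-A^\star)\big)-\mu\tau\,\delta u_j^-+T_n\rho_j^-.$$
The function $W$ is skew-adjoint, and $|W|\le C(h^3+\|\rho_j\|)\omega^{1/2}$. The orthogonal operators $P^{B_j}e^W$ differ from $P^{B_j}+W$ by at most $|P^{B_j}-1||W|+|W|^2$, which is $\mathcal O(h^3\eta_j)$. Lemma 4(1) now gives
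$$u_j\cdot P^{j+1}=P^{B_j}+W+\mathcal O(h^3\eta_j).$$

*Step 4: closing the induction.* The last expression is $1+\mathcal O(h)$. Applying the gauge $e^{-\psi_j}$ thus adds $\delta\psi_j+\mathcal O(h\max|\psi_j|)$. The terms $\delta\phi_{j+1}$ and $\mu\tau\,\delta u_j^-$ cancel, and $\delta\mathrm d^*\alpha_j=\mathcal R(\mathrm d\mathrm d^*\alpha_j)$. We obtain
$$u_{j+1}\cdot P^{j+1}=P^{B_j}+\mathcal R\gamma_j+\sum_{l=1}^{N-1}T_n^lq^-_{j+1-l}+a'_{j+1}+\mathcal O(h^3\eta_j),$$
where
$$\gamma_j=-\tau\big(J(B_j)+\mu(B_j-A^\star)+\mathrm d\mathrm d^*\alpha_j\big)+\beta_{j+1}.$$

The expression $J(B)-\mathrm d^*\mathrm dB$ is polynomial in $B$ and its first derivatives. Hence
$$J(B_j)=J(A_{j\tau})+\mathrm d^*\mathrm d\alpha_j+O(\|\alpha_j\|_{C^1}).$$
By (1) and (3), it follows that $\|B_{j+1}-B_j-\gamma_j\|_{C^0}\le Ch^2\eta_j$. Since $\|\gamma_j\|_{C^0}\le Ch^2$, equation (4) gives
$$P^{B_{j+1}}=P^{B_j}+\mathcal R\gamma_j+\mathcal O(h^3\eta_j).$$
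Comparison with (13) shows that $\|q_{j+1}\|\le Ch^3\eta_j+\|a'_{j+1}\|$. By Lemma 6, (15) and (16),
$$h^{-3}\|q_{j+1}\|\le C_2\varepsilon+(C_2N^{-1/2}+C_*h)R_j,$$
with $C_2$ independent of $C_1$ and $N$. Choose $C_1=2C_2$ and $N\ge16C_2^2$. Then choose $c$ so small that $C_*h\le1/4$ and all the earlier smallness conditions hold. This proves (14).

*Step 5: removing the gauge.* The constants are now fixed. By (13)–(15) and (4),
$$u_j\cdot P^j=P^{A_{j\tau}}+\mathcal O(\varepsilon h).$$
Undoing the gauge changes the left side by at most $|\delta u_j|+2U_j|u_j\cdot P^j-1|$. By (16), this is $\mathcal O(\varepsilon Lh)$, which proves (A).

For a triangle as in (B), equations (5) and (13) show that the holonomy of $u_j\cdot P^j$ is $1+\frac12F_{B_j}(w,v)+O(h^3)$. The same expansion holds for $A_{j\tau}$, and $|F_{B_j}-F_{A_{j\tau}}|\le C\varepsilon$ by (15). Conjugating by $u_j(x)$ changes the holonomy by $O(U_jh^2)=O(\varepsilon h^2)$. This proves (B). ∎

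### B.6 Proof of Proposition 1

Condition on the sample and on the earlier rounds. The vector $((K_P\xi_i)_x,(K_P\xi_i)_y)$ is Gaussian in $\mathbb R^{2d}$. By Lemma 2(2), its covariance has norm at most $Cnh^m$.

By [26, §4.7], with probability at least $1-2e^{-u}$, the empirical covariance of $Q$ copies has relative operator-norm error at most
$$C\Big(\sqrt{(d+u)/Q}+(d+u)/Q\Big).$$
The same holds for the data signals. Take $u=5\log n$, and apply a union bound over $n^2$ pairs and $s_*/\tau\le n$ rounds. When the empirical cross-covariance is invertible, its polar factor is the unique maximizer in (2). ∎

### B.7 Proof of Corollary 1

Write $\tilde\Delta_P=\delta_P^*\delta_P$, where on all ordered pairs
$$(\delta_Pf)_{xy}=(\gamma k_{xy}/2)^{1/2}(f_x-P_{xy}f_y),\qquad\gamma=\frac{\operatorname{vol}(\mathcal M)}{nt(4\pi t)^{m/2}}.$$
Let $\delta_1,\delta_2$ correspond to $P^j$ and $P^{A_s}$. By (A) and Lemma 2(2),
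$$\|\delta_1-\delta_2\|_{\rm op}^2\le C\gamma\big(n(Lh)^m(\varepsilon Lh)^2+ne^{-L^2/4}\big)\le C\varepsilon^2L^{m+2}.$$
The resolvents $G_i=(1+\delta_i^*\delta_i)^{-1}$ satisfy $\|\delta_iG_i\|_{\rm op}\le\frac12$ and
$$G_1-G_2=G_1\big[(\delta_2-\delta_1)^*\delta_2+\delta_1^*(\delta_2-\delta_1)\big]G_2.$$
This proves the bound.

Every filter in $C_0([0,\infty))$ is a uniform limit of polynomials in $(1+\lambda)^{-1}$. The filters on the two sheaves therefore differ by $o(1)$ in operator norm. Induction over the layers completes the proof. ∎

### B.8 Proof of Corollary 2

By Borel–Cantelli, almost surely the event of Lemma 2 holds for all large $n$. If $J(A^\star)=0$, apply (A) to the constant solution.

Otherwise, Lemma 1 gives a regular solution with $\partial_sA_s|_{s=0}\ne0$. Hence $A_s\ne A^\star$ for some small $s\le s_*$. Choose a geodesic segment of length $h$ at a point and in a direction where $A_s-A^\star$ does not vanish. By Lemma 2(1), its endpoints lie within $o(h)$ of sample points. Equation (4) then gives
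$$\liminf_n h^{-1}\|P^{A_s}-P^\star\|>0.$$
Apply (A) with $j=\lfloor s/\tau\rfloor$, noting that $\|A_{j\tau}-A_s\|_{C^0}\le C\tau$. ∎
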